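# Necessary and Sufficient Conditions for Stability of Formally Proper Differential-Cascaded Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a differential cascade, a subsystem is driven by derivatives of a signal $s$ that is only known to be small. Such cascades are analyzed by degree reduction, a change of variables that removes the derivatives. This paper proves a converse for formally proper systems: those that are polynomial in the derivatives, with analytic coefficients, and in which no term contains more differentiations than the left side. Dimension and degree are arbitrary, and finitely many modes may switch without dwell time. We show that short-time stability near a single point forces an explicit global reduction to degree one. We then characterize input-to-state stability (ISS) through a standard cascade with free inputs along certain Lie brackets. For general smooth systems, ISS together with continuous dependence on $s$ in the uniform norm holds exactly when the system is a standard ISS cascade in other coordinates. Finally, we determine which formally proper target dynamics can be used unchanged as reference dynamics in forwardstepping.

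## I. Introduction

Cascade arguments allow the parts of a nonlinear controller to be designed separately [2], [3]. Wang, Ren, and Cheah [1], building on [4], proposed a design method called forwardstepping, in which the order of the reference dynamics is at least that of the plant. It handles switching topologies and time-varying delays without differentiating them. Its closed loop is a *differential cascade*: a passivity argument bounds an error $s$, while the upper subsystem is driven by derivatives of $s$, for which no bound is yet available.

In [1], these derivatives are removed by a *degree reduction* found separately for each example. This leaves open the scope of the paradigm. Which differential cascades are stable? When degree reduction fails, has the proof failed or the design? Is a stable differential cascade ever more than a standard cascade in unusual coordinates?

Several lines of work bear on these questions. Lie bracket conditions for removing input derivatives are given in [5], [6]. For first-order equations driven by $\dot s$, continuous dependence on $s$ is tied to commutativity of the input vector fields [7], [8]. Noncommuting fields and quadratic terms in $\dot s$ are studied in [9]–[11], and ISS with respect to an input together with its derivatives in [12]. The recent compositional design of [13] assumes differentiability of its inner couplings. To our knowledge, these works neither derive reducibility from stability nor characterize stability at arbitrary degree.

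We obtain the following results.

1. For a formally proper system and $p\ge1$, smallness of $s,\dots,s^{(p)}$ gives short-time stability if and only if the degree can be reduced to $p$. If smallness of $s$ alone suffices, the system reduces to one that is affine in $\dot s$ (Theorem 1).
2. For the same class, we give a necessary and sufficient condition for ISS in which no derivative of $s$ appears (Theorem 2).
3. A general smooth system is ISS and depends continuously on $s$ if and only if it is globally equivalent to a standard ISS cascade (Theorem 3).
4. Formally proper target dynamics, used unchanged as reference dynamics, give short-time stability if and only if accelerations and higher derivatives enter only through mode-independent total derivatives (Theorem 4).

The results concern the upper subsystem under all small inputs, which is what a cascade argument requires. They do not assert that a particular closed loop is unstable. Delays and discontinuous feedback are not treated.

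## II. Preliminaries

### A. Differential-Cascaded Systems

Let $\xi\in\mathbb R^n$ and $s\in\mathbb R^m$, and write $s^{[r]}=(s,\dot s,\dots,s^{(r)})$. We consider

$$\xi_i^{(k_i)}=F_{\sigma(t),i}\big(x,s^{[\ell]}\big),\qquad i=1,\dots,n, \tag{1}$$

where $x\in\mathbb R^N$ collects the $\xi_i^{(j)}$ with $0\le j<k_i$. The functions $F_{\sigma,i}$ are smooth and globally defined, and the inputs $s$ are smooth. The signal $\sigma$ is piecewise constant with values in a finite set, possibly a single mode. No dwell time is imposed.

Enlarging $\ell$ if necessary, we take $\ell\ge\max_i k_i$ and put $J=(x,s^{[\ell-1]})$. The *degree* is the order of the highest derivative of $s$ that actually occurs.

Give $\xi_i^{(j)}$ and $s_i^{(j)}$ the *weight* $j$, and let $w_a$ be the weight of the component $x_a$. Weights add under multiplication. Let $\mathcal P_d$ be the set of polynomials of weight at most $d$ in the variables of positive weight, with coefficients real analytic in $(\xi,s)\in\mathbb R^{n+m}$. Set $\mathcal P_d=\{0\}$ for $d<0$.

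*Definition 1:* System (1) is *formally proper* if $F_{\sigma,i}\in\mathcal P_{k_i}$ for all $\sigma$ and $i$.

Equivalently, $\dot x_a\in\mathcal P_{w_a+1}$ for every $a$. The class contains all analytic first-order systems affine in $\dot s$. It also contains analytic second-order systems that are quadratic in $(\dot\xi,\dot s)$ and have a term $B(\xi,s)\ddot s$, as in mechanics.

An *admissible change* is a transformation

$$\eta_a=x_a+\phi_a,\qquad \phi_a\in\mathcal P_{w_a},$$

where $\phi_a$ is independent of $\sigma$ and vanishes when all derivatives of $s$ vanish. Each monomial of $\phi_a$ contains a derivative of $s$, so it involves only components of $x$ of weight less than $w_a$. An admissible change is therefore triangular and globally invertible, and it leaves $\xi$ unchanged. Inverses and compositions are admissible. With $\eta_a$ given the weight $w_a$, the sets $\mathcal P_d$ are preserved. In particular, a formally proper system satisfies $\dot\eta_a\in\mathcal P_{w_a+1}$.

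### B. Stability Notions

All notions are uniform in $\sigma$. We write $\|s\|_t=\sup_{[0,t]}|s|$.

*Definition 2:* System (1) is *weakly $C^p$-stable* if for each $\varepsilon>0$ there is $\delta>0$ with the following property. Every solution on $[0,T]$ with $T\le\delta$, $|J(0)|<\delta$, and $\|s^{[p]}\|_T<\delta$ satisfies $\|\xi\|_T<\varepsilon$.

This asks only that small data give a small response for a short time.

*Definition 3:* System (1) is *ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all solutions satisfy

$$|\xi(t)|\le E(t),\qquad |x(t)|\le E(t)+\gamma\big(|s^{[\ell-1]}(t)|\big),$$

where $E(t)=\beta(|J(0)|,t)+\gamma(\|s\|_t)$.

Thus the derivatives of $\xi$ may be large at instants when those of $s$ are large. ISS implies forward completeness and weak $C^0$-stability.

*Definition 4:* A forward complete system (1) is *continuous at the input $s$* if the following holds for every $x(0)$, every $T$, and every sequence of switching signals $\sigma_j$. If $s_j=s$ near $t=0$ and $\|s_j-s\|_T\to0$, then the difference between the outputs $\xi$ for $(\sigma_j,s_j)$ and $(\sigma_j,s)$ tends to zero uniformly on $[0,T]$.

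Continuity at $s=0$ means that the cascade reproduces its target dynamics, namely (1) with $s\equiv0$, as $s$ becomes small.

### C. Properties of Flows

We use three standard facts about smooth vector fields.

*Property 1:* A solution on a compact interval persists, and changes little in the uniform norm, under a small change of the initial point. The same holds for a change of the vector field that is small on compact sets, and for a bounded change of the input that is small in $L^1$.

*Property 2 ([10], [14]):* Up to reparametrization:

(a) A compact arc of an integral curve of $Z_1+Z_2$ is a uniform limit of paths that follow $Z_1$ and $Z_2$ alternately for equal short times.

(b) If $Z$ belongs to the Lie algebra generated by a family of fields, a compact arc of an integral curve of $Z$ is a uniform limit of finite concatenations of forward and backward arcs of those fields.

In both cases the approximating paths start at the same point as the arc.

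*Property 3 ([14], [15]):* Each orbit of a Lie algebra $\mathfrak g$ of analytic vector fields is a connected immersed submanifold, with tangent space $\{Z(X):Z\in\mathfrak g\}$ at $X$.

## III. A Motivating Example: Consensus With Switching Topology

At zero delay, the third-order reference dynamics proposed in [1] for a fixed graph give

$$\ddot\xi_i=-(\beta_0+d_i)\dot\xi_i-\beta_0\sum_jw_{ij}(\xi_i-\xi_j)+\ddot s_i, \tag{2}$$

where $\beta_0>0$ and $d_i=\sum_jw_{ij}$. The change $\eta_i=\dot\xi_i-\dot s_i$ removes $\ddot s_i$ and leaves the term $-(\beta_0+d_i)\dot s_i$. If $d_i$ is constant, a second integration removes this term too. If the graph switches, that step fails, and [1] changes the design.

A failure of this kind does not by itself prove instability. The two systems

$$\dot\xi=-\xi+\dot s\times\xi\quad(\xi,s\in\mathbb R^3), \tag{3}$$

$$\dot\xi=-\xi-\xi\dot s^2\quad(\xi,s\in\mathbb R) \tag{4}$$

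satisfy $|\xi(t)|\le e^{-t}|\xi(0)|$ for every input. Yet, as we shall see, neither is equivalent to a standard cascade.

The results below separate these cases. The failure in (2) is a real loss of stability. System (3) shows the only type of irreducible term that a formally proper ISS system can have. System (4) exceeds the weight limit of Definition 1 by one, so that limit cannot be relaxed in Theorem 1.

## IV. Degree Reduction and Stability

### A. Necessity of Degree Reduction

Suppose that, in some coordinates $\eta$, the degree is at most $r$, where $1\le r\le\ell$. With $X=(\eta,s^{[r-1]})$ and $u=s^{(r)}$, the system reads

$$\dot X=A_\sigma(X,u). \tag{5}$$

Call a vector field $Z(X)$ *fast* if each compact forward arc of $Z$ is, up to reparametrization, a uniform limit of solutions of (5) of the following kind. They start at the same point as the arc, their durations tend to zero, and their inputs $u$ are smooth and vanish near both ends.

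*Lemma 1:*

(a) Suppose that $A_\sigma$ is a polynomial of degree $P\ge1$ in $u$, with leading homogeneous part $A_{\sigma,P}$. Then $A_{\sigma,P}(\cdot,c)$ is fast for every $c\in\mathbb R^m$.

(b) Suppose that $A_\sigma=A_{\sigma,0}+\sum_iu_iG_{\sigma,i}$ for all $\sigma$. Then every element of the Lie algebra generated by the $G_{\sigma,i}$ is fast.

*Proof:* For (a), take $u=\lambda c$ and use the time $\lambda^Pt$. The field becomes $\lambda^{-P}A_\sigma(X,\lambda c)$, which tends to $A_{\sigma,P}(X,c)$ on compact sets as $\lambda\to\infty$. Apply Property 1, and apply it again to cut off $u$ smoothly near the ends.

For (b), the fields $\pm G_{\sigma,i}$ are fast by (a). The claim follows from Properties 1 and 2(b). ∎

The next lemma shows that a large derivative of $\xi$ always produces a visible displacement.

*Lemma 2:* Let (1) be formally proper. There is $c_0>0$ with the following property. Suppose that $\sigma$ is constant, $|s^{[\ell]}|\le1$, $|\xi(0)|\le1$, and

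$$R:=\max_{w_a>0}|x_a(0)|^{1/w_a}\ge1 .$$

Then the solution reaches $|\xi(t)|\ge c_0$ at some $t\le1/R$.

*Proof:* Put $\tilde x_a(\tau)=R^{-w_a}x_a(\tau/R)$, so that $|\tilde x_a(0)|\le1$. Since $\dot x_a\in\mathcal P_{w_a+1}$, there is $K\ge1$, independent of $R$, such that $|d\tilde x_a/d\tau|\le K$ while $\max_a|\tilde x_a|\le2$. The solution therefore exists for $0\le\tau\le1/(2K)$, and each $\tilde x_a$ changes by at most $1/2$ on this interval.

Some component of weight $w\ge1$ thus has modulus at least $1/2$ throughout. It is the $w$-th derivative of a function $\tau\mapsto\xi_i(\tau/R)$. Let $h=1/(2K\ell)$. The $w$-th forward difference of this function with step $h$ equals $h^w$ times its $w$-th derivative at an intermediate point. Hence $2^w\max|\xi_i|\ge h^w/2$, and we may take $c_0=(h/2)^\ell/2$. ∎

Call $Z$ *lowering* if its $s^{[r-1]}$-components vanish and its $\eta_a$-component belongs to $\mathcal P_{w_a-1}$ for every $a$.

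*Lemma 3:* Let (1) be formally proper and weakly $C^p$-stable. Suppose that an admissible change gives (5) with $r\ge p+1$. Then every fast lowering field is identically zero.

*Proof:* Let $\delta<1$ correspond to $\varepsilon=c_0$ in Definition 2, and let $Z\not\equiv0$ be fast and lowering. By analyticity, $Z(X_0)\ne0$ at points $X_0$ arbitrarily close to the origin. Choose one for which the corresponding $J$, with $s^{(j)}=0$ for $j\ge r$, satisfies $|J|<\delta/2$.

Along the integral curve of $Z$ from $X_0$, the variables $\xi$ and $s^{[r-1]}$ are constant. By induction on the weight, every $\eta_a$ is a polynomial in the curve parameter. The curve is not constant, so it is unbounded in the forward direction.

Since $Z$ is fast, there are solutions from $X_0$ of arbitrarily short duration that end with $|\eta|$ arbitrarily large. Along them, $\xi$ and $s^{[r-1]}$ stay arbitrarily close to their initial values. At both ends, $s^{(j)}=0$ for $j\ge r$.

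The admissible change maps bounded sets to bounded sets. Hence $|x|$, and with it the number $R$ of Lemma 2, is arbitrarily large at the final time. Continue with $u=0$ and constant $\sigma$. By Lemma 2, $|\xi|$ reaches $c_0$ within a further time $1/R$. For large $R$, the total duration is less than $\delta$ and $|s^{[p]}|<\delta$ throughout. This contradicts the choice of $\delta$. ∎

*Theorem 1:* Let (1) be formally proper.

(a) For $p\ge1$, it is weakly $C^p$-stable if and only if an admissible change reduces its degree to at most $p$.

(b) If it is weakly $C^0$-stable, then an admissible change brings it to the form

$$\dot\eta=f_\sigma(\eta,s)+\sum_{i=1}^m g_{\sigma,i}(\eta,s)\,\dot s_i . \tag{6}$$

*Proof:* If the degree is at most $p$ in the coordinates $\eta$, then $\dot\eta$ is bounded for bounded $(\eta,s^{[p]})$. This gives weak $C^p$-stability.

Conversely, let the system be weakly $C^p$-stable with $p\ge0$. Suppose that admissible changes have produced (5) with $r\ge p+1$.

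*Step 1: The system is affine in $u$.* Suppose that $A_\sigma$ has degree $P\ge2$ in $u$. The field $A_{\sigma,P}(\cdot,c)$ has no $s^{[r-1]}$-components, and its $\eta_a$-component lies in

$$\mathcal P_{w_a+1-Pr}\subset\mathcal P_{w_a-1}.$$

It is therefore lowering, and it is fast by Lemma 1. By Lemma 3 it vanishes for every $c$, a contradiction. Hence

$$A_\sigma=A_{\sigma,0}+\sum_iu_iG_{\sigma,i},\qquad G_{\sigma,i}=\frac{\partial}{\partial s_i^{(r-1)}}+g_{\sigma,i},$$

where the $\eta_a$-component of $g_{\sigma,i}$ lies in $\mathcal P_{w_a+1-r}$.

*Step 2: For $r\ge2$, the input fields commute and do not depend on $\sigma$.* As a derivation, $G_{\sigma,i}$ maps $\mathcal P_d$ into $\mathcal P_{d-(r-1)}$. The fields

$$G_{\sigma,i}-G_{\sigma',i},\qquad [G_{\sigma,i},G_{\sigma,j}] \tag{7}$$

have no $s^{[r-1]}$-components, so they are lowering. By Lemmas 1 and 3, they vanish. We write $G_i$ for $G_{\sigma,i}$.

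*Step 3: For $r\ge2$, the degree drops by one.* For constant $c$, put $G_c=\sum_ic_iG_i$, and define

$$\bar\eta_a=\sum_{j\ge0}\frac{(-1)^j}{j!}\,\big(G_c^{\,j}\eta_a\big)\Big|_{c=s^{(r-1)}} . \tag{8}$$

The sum is finite because $G_c$ lowers the weight. Every term lies in $\mathcal P_{w_a}$, and the terms with $j\ge1$ vanish when $s^{(r-1)}=0$. Thus (8) is an admissible change.

The commuting fields $G_i$ generate an action of $\mathbb R^m$. Formula (8) gives the $\eta$-component of the unique point where the orbit of $X$ meets $s^{(r-1)}=0$. Therefore $G_i\bar\eta=0$, and $\dot{\bar\eta}=A_{\sigma,0}\bar\eta$ does not contain $u$.

Repeating these steps proves (a). For (b), repeat them down to $r=1$ and apply Step 1 once more. ∎

*Remark 1:* The proof gives a finite test that involves no choices. At each stage $r\ge2$, check that the system is affine in $u$ and that the fields (7) vanish, and then apply (8). The identities are of the type found in [5], [6]. The new point is that stability near one point forces them everywhere.

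*Remark 2:* The destabilizing inputs are compatible with the passivity estimate used in [1]. In Lemma 3, we may choose $X_0$ with $s$-component $s_0\ne0$. Put

$$L(t)=I+\frac{(e^ts(t)-s_0)s_0^T}{|s_0|^2},\qquad M=L^{-T}L^{-1},\qquad C=-M\dot LL^{-1}.$$

Then $M$ is arbitrarily close to $I$, the matrix $\dot M-2C$ is skew-symmetric, and $M\dot s+Cs=-Ms$. An argument that uses only these properties of the lower subsystem cannot exclude such inputs.

### B. A Criterion for Input-to-State Stability

*Lemma 4:* Suppose that a diffeomorphism $(x,s^{[\ell-1]})\mapsto(\eta,s^{[\ell-1]})$, independent of $\sigma$ and fixing the origin, reduces (1) to degree at most one. Suppose also that $\xi$ is a function of $(\eta,s)$. Then (1) is ISS if and only if, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$,

$$|\eta(t)|\le\beta(|\eta(0)|,t)+\gamma(\|s\|_t). \tag{9}$$

*Proof:* A continuous map that fixes the origin is bounded by a $\mathcal K_\infty$ function of the norm of its argument. Hence (9) implies Definition 3.

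Conversely, given a solution on $[0,t]$, cut off $\dot s$ near $0$ and $t$. By Property 1, this changes $\eta(t)$ and $\|s\|_t$ arbitrarily little. All derivatives of $s$ now vanish at both ends, where $(x,s)$ and $(\eta,s)$ therefore bound each other. Definition 3 gives (9), and the estimate passes to the limit. ∎

For system (6), put

$$G_{\sigma,i}=\frac{\partial}{\partial s_i}+g_{\sigma,i},\qquad G_{\sigma,c}=\sum_ic_iG_{\sigma,i}.$$

Let $\mathfrak g$ be the Lie algebra generated by these fields. Its elements have constant $s$-components. Those with zero $s$-component form a subalgebra $\mathfrak h$, spanned by the differences $G_{\sigma,i}-G_{\sigma',i}$ and all iterated brackets. Restricting $\mathfrak h$ to $s=0$ gives a Lie algebra $\mathfrak h_0$ of fields on $\mathbb R^N$, which we call the *holonomy algebra*.

Suppose that all the fields $G_{\sigma,c}$ are complete. Fix a mode $\sigma_0$, and define $y$ by

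$$(y,0)=\exp(-G_{\sigma_0,c})(\eta,s)\big|_{c=s}. \tag{10}$$

Then $(\eta,s)\mapsto(y,s)$ is a global diffeomorphism, equal to the identity on $s=0$. Let $\tilde f_\sigma(y,s)$ be the field $(\partial y/\partial\eta)f_\sigma$ in these coordinates. Consider

$$\dot y=\tilde f_\sigma(y,s)+b_t(y),\qquad b_t\in\mathfrak h_0, \tag{11}$$

where $\sigma$, $s$, and $t\mapsto b_t$ are piecewise constant. No bound is imposed on $b_t$.

*Theorem 2:* A formally proper system (1) is ISS if and only if all three of the following hold:

1. An admissible change brings it to the form (6).
2. All the fields $G_{\sigma,c}$ are complete.
3. System (11) satisfies $|y(t)|\le\beta(|y(0)|,t)+\gamma(\|s\|_t)$, with $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ independent of $\sigma$ and $b$.

*Proof:* If (1) is ISS, Theorem 1 gives condition 1 and Lemma 4 gives (9). The fields $\pm G_{\sigma,c}$ are fast, so (9) bounds their integral curves on bounded parameter intervals. This gives condition 2.

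Now assume conditions 1 and 2. Fix $t>0$, $\rho>0$, and initial values $y(0)$ and $s(0)$ with $|s(0)|<\rho$. We claim that the sets of values $y(t)$ reachable with $\|s\|_t<\rho$ have the same closure for (6) and for (11). By Lemma 4 applied to $y$, this claim proves the theorem.

Consider four moves, all confined to $|s|<\rho$:

- (W) Follow $\tilde f_\sigma$ for some time, with $s$ frozen.
- (T) Follow an arc of some $G_{\sigma,c}$ instantaneously.
- (S) Change $s$ instantaneously, with $y$ fixed.
- (H) Move $y$ instantaneously along an arc of some $b\in\mathfrak h_0$, with $s$ fixed.

A *chain* is a finite sequence of moves whose waiting times add up to $t$.

The endpoints of (6) have the same closure as those of chains of moves (W) and (T). For one inclusion, approximate $\dot s$ by a piecewise constant function and use Property 2(a). For the other, use Lemma 1 and shorten one wait slightly. In the same way, the endpoints of (11) have the same closure as those of chains of moves (W), (S), and (H). Here (H) is approximated by applying a large multiple of $b$ for a short time. It remains to compare the two kinds of chains.

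By (10), a move (S) consists of two moves (T), radially to $s=0$ and radially out again. For a move (H), first go to $s=0$. There, $b$ is the restriction of an element of $\mathfrak h$, whose arc stays in $s=0$. By Property 2(b), this arc is uniformly approximated by moves (T), which therefore stay in $|s|<\rho$. Then restore $s$.

Conversely, a move (T) stays in one orbit $\mathcal O$ of $\mathfrak g$. By Property 3, the map $s:\mathcal O\to\mathbb R^m$ is a submersion. Hence $\mathcal O_0=\mathcal O\cap\{s=0\}$ is a manifold, and its tangent spaces are spanned by $\mathfrak h_0$. The orbits of $\mathfrak h_0$ in $\mathcal O_0$ are therefore open. The map (10) is a continuous retraction of $\mathcal O$ onto $\mathcal O_0$, so $\mathcal O_0$ is connected and is a single orbit of $\mathfrak h_0$. Thus a move (T) has the same effect as finitely many moves (H) followed by one move (S). This proves the claim. ∎

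*Remark 3:* Condition 3 holds if the systems $\dot y=\tilde f_\sigma(y,s)$ have a common ISS Lyapunov function $V$ with $bV=0$ for all $b\in\mathfrak h_0$. Treating bracket directions as free inputs is an idea from geometric and impulsive control [9], [10], [14]. Theorem 1 makes it applicable at every degree.

### C. Equivalence With Standard Cascades

We say that (1) is *equivalent to a standard cascade* if a global diffeomorphism $(x,s^{[\ell-1]})\mapsto(y,s^{[\ell-1]})$, independent of $\sigma$ and fixing the origin, transforms it into

$$\dot y=\tilde f_\sigma(y,s),\qquad \xi=h(y,s). \tag{12}$$

*Theorem 3:*

(a) A smooth system (1), not necessarily formally proper, is ISS and continuous at every input if and only if it is equivalent to a standard cascade that is ISS.

(b) A formally proper ISS system is equivalent to a standard ISS cascade if and only if it is continuous at $s=0$. If $n=1$, this is always the case.

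*Proof of (a):* The "if" part follows from Lemma 4 and Gronwall's inequality.

For the converse, suppose that a global diffeomorphism has produced (5) with $r\ge1$. Fix $X_0$, a small $T_1>0$, and a constant nominal input $u=e$. Let $u_j$ be smooth inputs equal to $e$ near $t=0$ and for $t\ge T_1$, such that $s_j^{[r-1]}$ converges uniformly to its nominal value. Let the signals $\sigma_j$ equal a fixed mode for $t\ge T_1$. We use the following observation.

(∗) *If the states at time $T_1$ for $(\sigma_j,u_j)$ and for $(\sigma_j,e)$ both converge, then their limits are equal.*

Indeed, continue both limit states with $u=e$. By Definition 4, the two outputs coincide on an interval. Since $x$ consists of derivatives of the output, the states coincide.

First take $e=(c+c')/2$ and a constant mode. Let $u_j$ be a smoothed input that alternates ever faster between $c$ and $c'$ on $[0,T_1]$. By Property 2(a) and (∗), the integral curves from $X_0$ of

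$$A_\sigma(\cdot,e)\quad\text{and}\quad \tfrac12\big[A_\sigma(\cdot,c)+A_\sigma(\cdot,c')\big]$$

agree at every small $T_1$. The two fields are therefore equal, so $A_\sigma$ is affine in $u$.

Next take $e=0$, and let $Z$ be one of the fields (7). It is fast and has no $s^{[r-1]}$-components. Follow a short arc of $Z$ in a time tending to zero, and then apply $u=0$ in a fixed mode. By (∗),

$$\exp(T_1A_{\sigma,0})\exp(\theta Z)X_0=\exp(T_1A_{\sigma,0})X_0$$

for all small $\theta>0$. Hence $Z=0$, so the fields $G_i$ commute and do not depend on $\sigma$.

These fields are also complete. They are fast in both directions, and $s^{(j)}=0$ for $j\ge r$ at the ends of the approximating solutions. Definition 3 thus bounds $x$, and hence $\eta$, on bounded parameter intervals.

Let $\bar\eta$ be the $\eta$-component of $\exp(-G_c)X$ at $c=s^{(r-1)}$. This defines a global diffeomorphism that fixes the origin and lowers the degree to $r-1$. By induction, we reach

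$$\dot y=\tilde f_\sigma(y,s),\qquad \xi=h(y,s^{[\ell-1]}).$$

Finally, every point $(y,s^{[\ell-1]})$ lies on a solution at some time $t_1>0$. Uniformly small perturbations of $s$ supported near $t_1$ can change its derivatives at $t_1$ by prescribed amounts, while changing $y(t_1)$ arbitrarily little. By Definition 4, $h$ does not depend on those derivatives. Lemma 4 shows that (12) is ISS.

*Proof of (b):* The "only if" part follows from (a). For the rest, it suffices to show that $\mathfrak h_0=0$. In that case, the proof of Theorem 2 shows that moves (T) fix $y$. Hence $G_{\sigma,i}y=0$, which gives (12).

If the system is continuous at $s=0$, apply (∗) with $r=1$, $e=0$, $X_0=(y,0)$, and $Z\in\mathfrak h$. As above, $Z(X_0)=0$.

Now let $n=1$. Then $y=(y_0,\dots,y_{N-1})$, where $y_a$ is a scalar of weight $a$. Every $b\in\mathfrak h_0$ has components $b_a\in\mathcal P_a$. By Theorem 2, chains of moves (W) and (H) with $s=0$ satisfy $|y(t)|\le\beta(|y(0)|,t)$. In particular, all orbits of $\mathfrak h_0$ are bounded.

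Suppose that $b_0(y_0)\ne0$ on a nondegenerate compact interval not containing $0$. Start with $y_0$ at its midpoint, and use $b$ to return there whenever $y_0$ reaches an endpoint. Since $y$ stays bounded, the waiting times are bounded below. Thus $y_0$ stays in the interval forever, contradicting the decay estimate. So $b_0=0$.

If $b\ne0$, let $a\ge1$ be the first index with $b_a\ne0$. Along $b$, the lower components are constant, and $y_a$ obeys a scalar affine equation with constant coefficients. Every nonconstant solution of such an equation is unbounded in at least one time direction. This contradicts the boundedness of the orbits. ∎

*Remark 4:* For first-order equations of degree one, part (a) is essentially the classical link between continuity and commutativity [7], [8]. System (4) shows that ISS alone is not enough. The inputs $s=\varepsilon\sin(t/\varepsilon)$, cut off near $t=0$, change its decay rate from $1$ to $3/2$ in the limit, so it is not continuous at $s=0$.

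## V. Applications

### A. Reference Dynamics for Forwardstepping

Let $q\in\mathbb R^m$ be the position of a mechanical system or network, and let $v=\dot q$. Choose target dynamics $v^{(\ell)}=\varphi_\sigma(q,v^{[\ell-1]})$ with $\ell\ge2$. Using them unchanged as reference dynamics means defining the reference velocity $z$ by $z^{(\ell)}=\varphi_\sigma(q,v^{[\ell-1]})$. With $s=v-z$, the upper subsystem is

$$\dot q=v,\qquad v^{(\ell)}=\varphi_\sigma(q,v^{[\ell-1]})+s^{(\ell)}. \tag{13}$$

Here $\xi=(q,v)$, so $\ddot q$ has weight one.

*Theorem 4:* Let $\varphi_\sigma\in\mathcal P_\ell$ for every $\sigma$. System (13) is weakly $C^0$-stable if and only if

$$\varphi_\sigma=\varphi_{\sigma,0}(q,\dot q)+\sum_{j=1}^{\ell-1}\frac{d^j}{dt^j}\varphi_j(q,\dot q) \tag{14}$$

for analytic functions $\varphi_{\sigma,0}$ and $\varphi_j$, where $\varphi_1,\dots,\varphi_{\ell-1}$ do not depend on $\sigma$. In that case, (13) is equivalent to the standard cascade

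$$\begin{aligned}
\dot q&=z+s,\qquad \zeta_0=z,\\
\dot\zeta_j&=\zeta_{j+1}+\varphi_{\ell-1-j}(q,z+s),\qquad 0\le j\le\ell-2,\\
\dot\zeta_{\ell-1}&=\varphi_{\sigma,0}(q,z+s),
\end{aligned} \tag{15}$$

and it is ISS if and only if (15) is.

*Proof:* Assume (14). We may take $\varphi_j(0,0)=0$ for $j\ge1$. The middle line of (15) defines the $\zeta_j$ recursively, and the last line follows from (14). Each $\zeta_j$ equals $v^{(j)}-s^{(j)}$ plus a function of $(q,v^{[j-1]})$. The change of variables is therefore a triangular diffeomorphism fixing the origin. System (15) contains no derivative of $s$, which gives weak $C^0$-stability. The ISS statement is Lemma 4.

Conversely, let (13) be weakly $C^0$-stable. Theorem 1 gives (6) with $\eta=(q,v,\eta_1,\dots,\eta_{\ell-1})$. An admissible change is the identity along constant inputs, so $f_\sigma$ is the target vector field.

*Step 1: New coordinates.* We have $\dot v=\eta_1+B(q,v,s)\dot s$ for some matrix $B$. Differentiation along (6) shows that $v^{(j)}$ equals $Bs^{(j)}$ plus a function of $(\eta,s^{[j-1]})$. Comparison with (13) at $j=\ell$ gives $B=I$.

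Hence $\dot z=\eta_1$, and $(\eta,s,\dot v,\dots,v^{(\ell-1)})$ are global coordinates for $J$. In particular, a function that depends only on $(\eta,s)$, and also only on $x=(q,v^{[\ell-1]})$, depends only on $(q,v)$.

*Step 2: The form of $\varphi_\sigma$.* Fix $\sigma$. Starting from $H_1=\eta_1$, define functions of $(\eta,s)$ by

$$D_a=[\,G_{\sigma,1}H_a\ \cdots\ G_{\sigma,m}H_a\,],\qquad H_{a+1}=f_\sigma H_a-D_a\eta_1,$$

for $1\le a\le\ell-1$, where the fields act as derivations. Since $\dot s=\dot v-\eta_1$,

$$\dot H_a=H_{a+1}+D_a\dot v .$$

We show by induction that $H_a^{(\ell-a)}$ is a function $\psi_a(x)$. For $a=1$, it equals $z^{(\ell)}=\varphi_\sigma$. In the coordinates of Step 1, $H_a^{(\ell-a)}$ equals $D_av^{(\ell-a)}$ plus terms with lower derivatives of $v$. Thus $D_a=\partial\psi_a/\partial v^{(\ell-a)}$, and by Step 1 it depends only on $(q,v)$. Then

$$\psi_{a+1}=\psi_a-(D_a\dot v)^{(\ell-a-1)}$$

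is again a function of $x$. At the end, $H_\ell=\psi_\ell$ depends only on $(q,v)$. We obtain

$$\varphi_\sigma=H_\ell(q,v)+\sum_{a=1}^{\ell-1}\big(D_a(q,v)\dot v\big)^{(\ell-a-1)} . \tag{16}$$

*Step 3: Exactness.* The recursion gives $H_a-\eta_a\in\mathcal P_{a-1}$ for $a\le\ell-1$. The fields $G_{\sigma,i}$ do not raise the weight, and $D_a\in\mathcal P_0$. Hence $G_{\sigma,i}\eta_a\in\mathcal P_{a-1}$.

So $G_{\sigma,i}$ is the sum of $\partial/\partial s_i+\partial/\partial v_i$ and a lowering field. The fields (7) are then lowering, and they vanish by Lemmas 1 and 3.

Only the last component of $f_\sigma$ depends on $\sigma$, and $H_a$ does not involve $\eta_{\ell-1}$ for $a\le\ell-2$. By induction, all the $D_a$ are independent of $\sigma$. The identity $[G_i,G_j]H_a=0$ reads

$$\partial_{v_i}(D_ae_j)=\partial_{v_j}(D_ae_i),$$

where $e_i$ are the coordinate vectors. Hence $D_a=\partial_v\chi_a$ for an analytic function $\chi_a(q,v)$. Substituting $D_a\dot v=\dot\chi_a-(\partial_q\chi_a)v$ into (16) gives (14). ∎

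*Remark 5:* Since $z+s=\dot q$, equations (15) compute $z$ and $\dot z$ from $q$ and $\dot q$ alone. In [1], integrating away the higher derivatives is a way to avoid acceleration measurement. By Theorem 4, every weakly $C^0$-stable design (13) with $\varphi_\sigma\in\mathcal P_\ell$ admits such an implementation.

### B. Consensus With Switching Topology

For $\ell=2$, condition (14) says that $\varphi_\sigma$ is affine in $\ddot q$. Moreover, the coefficient of $\ddot q$ must be a mode-independent Jacobian with respect to $\dot q$. Terms such as $\ddot q_1^2$ or $\dot q\times\ddot q$ are excluded, however small their coefficients.

In the design that leads to (2), the coefficient of $\ddot q_i$ is a constant minus $d_i(t)$. Under arbitrary switching among finitely many graphs, its upper subsystem is therefore weakly $C^0$-stable if and only if each $d_i$ is the same in all the graphs. For general graphs, a modification such as the one made in [1] is thus necessary for a cascade estimate that is uniform in the dwell time.

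### C. Gyroscopic Interconnections

Consider

$$\dot\xi=Q\xi+\dot s\times\xi,\qquad \xi,s\in\mathbb R^3,$$

which includes (3). Here $\mathfrak h_0$ consists of all infinitesimal rotations. By the proof of Theorem 3(b), the system is not continuous at $s=0$, so it is not equivalent to a standard cascade.

It is ISS if and only if $Q+Q^T$ is negative definite. Sufficiency follows by differentiating $|\xi|^2$. For necessity, suppose that $\lambda=e^TQe\ge0$ for a unit vector $e$. Choose a skew-symmetric $\Omega$ with $\Omega e=\lambda e-Qe$. Then $y(t)=\exp(\lambda t)\,e$ solves (11) with $s=0$ and $b(y)=\Omega y$, which violates condition 3 of Theorem 2. In particular, a Hurwitz matrix $Q$ is not enough.

## VI. Conclusion

For formally proper differential cascades under arbitrary switching, short-time stability near one point forces a global reduction to degree one. ISS is then decided by a standard cascade with free holonomy inputs. For ISS systems in this class, those inputs vanish if the output is scalar or if the cascade reproduces its target dynamics as $s$ becomes small. For formally proper forwardstepping designs that use the target dynamics unchanged, the admissible targets are exactly those of the form (14). Extending the necessity results to delayed derivatives, a fixed dwell time, and discontinuous feedback remains open.

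## References

[1] H. Wang, W. Ren, and C. C. Cheah, "A differential-cascaded paradigm for control of nonlinear systems," arXiv:2012.14251, 2020.

[2] E. D. Sontag, "Smooth stabilization implies coprime factorization," *IEEE Trans. Autom. Control*, vol. 34, 1989.

[3] E. Panteley and A. Loría, "On global uniform asymptotic stability of nonlinear time-varying systems in cascade," *Syst. Control Lett.*, vol. 33, 1998.

[4] H. Wang, "Differential-cascade framework for consensus of networked Lagrangian systems," *Automatica*, vol. 112, 2020.

[5] M. I. Freedman and J. C. Willems, "Smooth representation of systems with differentiated inputs," *IEEE Trans. Autom. Control*, vol. 23, 1978.

[6] E. Delaleau and W. Respondek, "Lowering the orders of derivatives of controls in generalized state space systems," *J. Math. Syst. Estim. Control*, vol. 5, 1995.

[7] M. A. Krasnosel'skii and A. V. Pokrovskii, *Systems with Hysteresis*. Springer, 1989.

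[8] H. J. Sussmann, "On the gap between deterministic and stochastic ordinary differential equations," *Ann. Probab.*, vol. 6, 1978.

[9] A. Bressan and F. Rampazzo, "Impulsive control systems without commutativity assumptions," *J. Optim. Theory Appl.*, vol. 81, 1994.

[10] W. Liu, "An approximation algorithm for nonholonomic systems," *SIAM J. Control Optim.*, vol. 35, 1997.

[11] A. Bressan and F. Rampazzo, "Moving constraints as stabilizing controls in classical mechanics," *Arch. Ration. Mech. Anal.*, vol. 196, 2010.

[12] D. Angeli, E. D. Sontag, and Y. Wang, "Input-to-state stability with respect to inputs and their derivatives," *Int. J. Robust Nonlinear Control*, vol. 13, 2003.

[13] J. Hansson and E. Tegling, "Compositional design for time-varying and nonlinear coordination," arXiv:2504.07226, 2025.

[14] V. Jurdjevic, *Geometric Control Theory*. Cambridge Univ. Press, 1997.

[15] H. J. Sussmann, "Orbits of families of vector fields and integrability of distributions," *Trans. Amer. Math. Soc.*, vol. 180, 1973.
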